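# Likelihood Ratio Inference for Local False Discovery Rates with Auxiliary Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adjusted multiple testing ranks hypotheses by estimated local false discovery rates, which are usually reported with no measure of their accuracy. We develop the distribution theory of the nonparametric maximum likelihood estimator in a two-group model with a decreasing alternative density and with prior log odds that are a sum of monotone functions of the covariates. With one covariate, this is the ordered model of Cao, Chen and Zhang. The likelihood is not concave, and every function is estimated at the same cube-root rate. We show that the estimators nevertheless decouple, so that the error in the local false discovery rate is asymptotically a weighted sum of independent Chernoff variables. We also find the limit of the likelihood ratio statistic. In the ordered model it is pivotal for both the prior null probability and the alternative density. For the local false discovery rate it yields confidence sets whose critical value depends neither on the unknown functions nor on the number of covariates. These sets asymptotically control the false coverage rate among the discoveries, with no adjustment for selection and no smoothness assumption on the prior.

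**Keywords:** Chernoff distribution, False coverage rate, Isotonic regression, Local false discovery rate, Multiple testing, Wilks phenomenon.

## 1 Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [3] describes a list of discoveries as a whole. A single entry is described by its local false discovery rate (Lfdr), the posterior probability that it is null [9]. Thresholding the Lfdr is the optimal way to form the list under a marginal FDR constraint [23], and estimated Lfdr values guide the choice of discoveries to follow up.

Auxiliary information changes these probabilities. In a genetic association study, two variants with the same $p$-value deserve different treatment if only one showed a signal in an earlier study. Such information can enter through weights and thresholds [12, 16] or through a model for the Lfdr [7, 17, 21].

Cao, Chen and Zhang [5] proposed a model that needs no bandwidth. The prior null probability $\pi_0$ is monotone along a ranked list, and the alternative density $f_1$ is decreasing. They fit both functions by maximum likelihood and prove asymptotic FDR control. Their estimation theory gives a pointwise rate for $\pi_0$ when $f_1$ is known, and an average Hellinger rate when it is not. It leaves open how far an individual reported Lfdr can be trusted.

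More is known without covariates. Efron [8] gives delta-method standard errors, and Ignatiadis and Wager [13] construct intervals over convex classes of priors. Monotone Lfdr estimates have been studied through cube-root limits [22] and through calibration [25]. For a single monotone function, the maximum likelihood estimator has a Chernoff limit [20] and the likelihood ratio statistic has a universal limit [1, 2, 11].

These results do not transfer to the model of [5] by a plug-in argument. With $m$ hypotheses, the error in $f_1$ has the same order $m^{-1/3}$ as the fluctuations in $\pi_0$ that we wish to describe, and the two scores are not orthogonal. Each function could therefore bias the other at the leading order.

In this paper we show that this bias vanishes. We allow any fixed number of covariates and obtain three results.

(i) The estimated prior odds, alternative density and Lfdr have explicit limit laws. Each monotone function contributes an independent Chernoff variable, scaled as if the other functions were known.

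(ii) The likelihood ratio statistic converges and gives confidence sets of diameter $O_p(m^{-1/3})$, without estimation of any derivative. To our knowledge, this is the first Wilks-type theorem for a monotone function in the presence of an unknown monotone nuisance function of another variable.

(iii) The confidence sets for the rejected hypotheses asymptotically control the false coverage rate of Benjamini and Yekutieli [4].

The closest earlier result is that of Mammen and Yu [18]. They prove the analogue of (i) for least squares in additive isotonic regression, with components that are differentiable and strictly monotone throughout. Chen and Samworth [6] prove consistency for shape-constrained generalized additive models. Both papers treat convex problems. Our problem is not convex, the functions may have jumps and flat pieces, and $f_1$ may be unbounded.

The new step is a weak compactness argument, which shows that the rescaled errors tend weakly to zero without any smoothness assumption. The local analysis borrows Groeneboom's use of level sets [10] and the localization of Kim and Pollard [14]. Bounding a likelihood ratio by perturbing each of its two maximizers is an idea from Murphy and van der Vaart [19].

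Section 2 describes the model, and Section 3 gives the distribution theory. Section 4 treats inference after selection, Section 5 presents two extensions, and Section 6 concludes. The proofs are in the Appendix.

## 2 Covariate-adjusted local false discovery rates

### 2.1 The model

We observe independent and identically distributed pairs $Z_i=(X_i,T_i)$, $i=1,\dots,m$, where $X_i$ is a $p$-value and $T_i\in[0,1]^d$ is a vector of covariates. Given $T_i=t$, hypothesis $i$ is null with probability $\pi_0(t)$. Its $p$-value is uniform if it is null and has density $f_1$ otherwise. With $a=1-\pi_0$, the conditional density of the $p$-value and the Lfdr are
$$f(x,t)=1-a(t)+a(t)f_1(x),\qquad \mathrm{Lfdr}(x,t)=\frac{\pi_0(t)}{f(x,t)}.$$
We assume that
$$\log\frac{a(t)}{1-a(t)}=\psi_1(t_1)+\dots+\psi_d(t_d)$$
with nonincreasing $\psi_j$. For $d=1$ this says only that $\pi_0$ is nondecreasing. It is then the model of [5], with the list ranked by an auxiliary statistic.

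Write $\psi_0=f_1$, $\psi=(\psi_0,\dots,\psi_d)$ and $z=(z_0,\dots,z_d)=(x,t)$. Fix $\varepsilon\in(0,1/2)$ and $b\in(0,1)$. The parameter space $\Theta$ consists of all tuples $\tilde\psi$ of nonincreasing functions such that $\varepsilon\le\tilde\pi_0\le1-\varepsilon$ and $\tilde f_1$ is a density on $(0,1]$ that vanishes on $(b,1]$. We impose two conditions.

**(C1)** The true $\psi$ lies in $\Theta$, $\varepsilon<\inf\pi_0\le\sup\pi_0<1-\varepsilon$, and $\int f_1^{1+\delta}<\infty$ for some $\delta>0$.

**(C2)** The covariates have a continuous, positive density $q$ on $[0,1]^d$.

The bounds, the moment condition and the vanishing of $f_1$ near one all appear in [5], where the last identifies $\pi_0$. Section 5.1 explains what happens without it. For $d=1$, any continuously distributed covariate satisfies (C2) after a probability integral transform.

### 2.2 Estimators and targets

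Let $\hat\psi$ maximize
$$\ell_m(\tilde\psi)=\sum_{i=1}^m\log\tilde f(Z_i)$$
over $\Theta$. Constants can be moved among $\tilde\psi_1,\dots,\tilde\psi_d$ without changing the fit. For the analysis we fix them by requiring $\int\tilde\psi_j=\int\psi_j$ for $j\ge2$.

Fix a point $z^*=(x^*,t^*)\in(0,b)\times(0,1)^d$. We study three targets $\varphi_J$, indexed by the set $J$ of functions that they involve.

| $J$ | Target $\varphi_J$ |
|---|---|
| $\{1,\dots,d\}$ | prior log odds, $\sum_{j\ge1}\psi_j(t_j^*)$ |
| $\{0\}$ | log Bayes factor, $\log f_1(x^*)$ |
| $\{0,\dots,d\}$ | their sum, $\log[\{1-\mathrm{Lfdr}(z^*)\}/\mathrm{Lfdr}(z^*)]$ |

The likelihood ratio statistic for the value $\phi$ is
$$\mathrm{LR}_J(\phi)=2\Big\{\max_{\Theta}\ell_m-\max_{\tilde\psi\in\Theta:\ \varphi_J(\tilde\psi)=\phi}\ell_m\Big\}.$$

Once $\min_iX_i<x^*$, both maxima are attained by step functions with $\tilde f_1$ constant on $(0,\min_iX_i]$. To see this, keep the values of each function at the observations and at $z^*$, and make it constant between these points. For $\tilde f_1$, take the smallest such nonincreasing function and put the freed mass on the first interval. This does not lower the likelihood, and it leaves a compact finite-dimensional problem. We always use maximizers of this form.

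## 3 Inference for the unknowns

### 3.1 Cancellation of the estimation errors

Our first result shows that the errors cancel under every fixed averaging.

**Proposition 1.** *Under (C1) and (C2), for $0\le j\le d$ and every bounded measurable $g$,*
$$\int|\hat\psi_j-\psi_j|=O_p(m^{-1/3}),\qquad \int g\,(\hat\psi_j-\psi_j)=o_p(m^{-1/3}).$$

Each function enters the local likelihood equation of another only through such an average. This is why the estimators decouple.

### 3.2 Limit distributions

We need one local condition.

**(C3)** For $j\in J$, the derivative $\beta_j=-\psi_j'(z_j^*)$ exists and is finite. If $0\in J$, then $\beta_0>0$.

A covariate may have $\beta_j=0$, so uninformative covariates are allowed. Nothing further is assumed about functions outside $J$. Define the scores and information numbers
$$\rho_0=\frac af,\qquad \rho_j=\frac{a(1-a)(f_1-1)}f\ \ (j\ge1),\qquad I_j=\int\rho_j^2fq\,dz_{-j}\Big|_{z_j=z_j^*},$$
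where $z_{-j}$ denotes the coordinates other than $z_j$. Set
$$\sigma_0=\frac{(4\beta_0/I_0)^{1/3}}{f_1(x^*)},\qquad \sigma_j=(4\beta_j/I_j)^{1/3}\ \ (j\ge1).$$

For a two-sided standard Brownian motion $\mathbb W$, let
$$\mathbb M^\pm(y)=\max_{\pm s\ge0}\{\mathbb W(s)-s^2-2ys\}.$$
Almost surely, the maximizers are nonzero for every $y$. Thus $\mathbb M^--\mathbb M^+$ increases strictly and continuously from $-\infty$ to $\infty$. Let $\mathbb Z$ be its zero, and put
$$\mathbb L(y)=4\int_{\mathbb Z}^y\{\mathbb M^-(u)-\mathbb M^+(u)\}\,du .$$
We have $\mathbb Z>y$ exactly when $\mathbb W(s)-(s+y)^2$ has its maximum only at positive $s$. Hence $\mathbb Z$ has Chernoff's distribution, the law of $\arg\max_s\{\mathbb W(s)-s^2\}$. Let $(\mathbb Z_j,\mathbb L_j)$ be independent copies of $(\mathbb Z,\mathbb L)$.

**Theorem 1.** *Under (C1)–(C3),*
$$m^{1/3}\{\varphi_J(\hat\psi)-\varphi_J(\psi)\}\to^d\sum_{j\in J}\sigma_j\mathbb Z_j .$$

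**Remark 1.** For $d=1$, the delta method gives
$$m^{1/3}\{\hat\pi_0(t^*)-\pi_0(t^*)\}\to^d\left(\frac{4\pi_0'(t^*)}{q(t^*)\int\{f_1(x)-1\}^2/f(x,t^*)\,dx}\right)^{1/3}\mathbb Z .$$
This is the formula for a monotone response model [1] with known $f_1$. Estimating $f_1$ therefore costs nothing at first order.

### 3.3 Likelihood ratio confidence sets

Define
$$\mathbb D_\sigma=\min\Big\{\sum_{j\in J}\mathbb L_j(y_j):\ \sum_{j\in J}\sigma_jy_j=0\Big\},\qquad \mathcal C_J=\{\phi:\mathrm{LR}_J(\phi)<c\}.$$

**Theorem 2.** *Assume (C1)–(C3) and that $\sigma_j>0$ for some $j\in J$. Then*
$$\mathrm{LR}_J\{\varphi_J(\psi)\}\to^d\mathbb D_\sigma .$$
*Moreover, for every fixed $c>0$, $\ \sup_{\phi\in\mathcal C_J}|\phi-\varphi_J(\psi)|=O_p(m^{-1/3})$.*

If exactly one $\sigma_j$ is positive, the limit is $\mathbb D=\mathbb L(0)$, which is free of unknown parameters. This covers $f_1(x^*)$ for every $d$, and $\pi_0(t^*)$ in the model of [5]. Integration by parts identifies $\mathbb D$ with the limit of Banerjee and Wellner [2], whose 95% quantile is about 2.3.

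In general, the limit involves only the ratios of the $\sigma_j$, and these need not be estimated.

**Proposition 2.** *For each $\gamma\in(0,1)$ there is a finite $c$ such that*
$$\sup_\sigma P(\mathbb D_\sigma\ge c)\le\gamma \tag{1}$$
*for every size of $J$.*

With any $c$ satisfying (1), the set $\mathcal C_J$ has asymptotic coverage at least $1-\gamma$. For a given $J$, an explicit choice is available. Since $y=0$ is feasible, $\mathbb D_\sigma$ is at most a sum of $|J|$ independent copies of $\mathbb D$. Any number above the $1-\gamma$ quantile of that sum will do.

## 4 Confidence sets for the discoveries

In practice the Lfdr is reported at observed points, and only for rejected hypotheses. Let $\mathcal C_i$ be the confidence set with $J=\{0,\dots,d\}$ and $z^*=Z_i$, transformed to the Lfdr scale, where $c$ satisfies (1). Consider the rejection set
$$\mathcal R=\{i:\widehat{\mathrm{Lfdr}}(Z_i)\le\hat\lambda\}.$$

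**Theorem 3.** *Assume (C1), (C2), and $f_1'<0$ almost everywhere on $\{f_1>0\}$. Suppose that $\hat\lambda\to^p\lambda\in(0,1)$ and $P\{\mathrm{Lfdr}(Z_1)\le\lambda\}>0$. Then*
$$\limsup_{m\to\infty}E\left[\frac{\#\{i\in\mathcal R:\mathrm{Lfdr}(Z_i)\notin\mathcal C_i\}}{\max(|\mathcal R|,1)}\right]\le\gamma .$$

The same data are used to fit the model, select the discoveries and form the sets. The functions $\psi_1,\dots,\psi_d$ need no regularity beyond (C1).

**Remark 2.** The proof shows that $m^{-1}\sum_i|\widehat{\mathrm{Lfdr}}(Z_i)-\mathrm{Lfdr}(Z_i)|\to^p0$. This is the consistency condition under which [5] proves asymptotic FDR control for the step-up rule of [23]. The level-$\alpha$ step-up threshold converges to $\lambda$ whenever $u\mapsto E(\mathrm{Lfdr}\mid\mathrm{Lfdr}\le u)$ crosses $\alpha$ strictly at $\lambda$. Theorem 3 then applies to its discoveries.

## 5 Two extensions

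### 5.1 Alternative densities that do not vanish near one

Let $d=1$, and let $f_1$ be any nonuniform, nonincreasing density. Put $\bar f=(1-b)^{-1}\int_b^1f_1$ and
$$\pi_0^b=\pi_0+(1-\pi_0)\bar f,\qquad f_1^b=\frac{f_1-\bar f}{1-\bar f}\,\mathbf 1_{(0,b]}.$$
Redrawing each $p$-value above $b$ uniformly on $(b,1]$ does not change $\ell_m$. The redrawn data follow our model with parameters $(\pi_0^b,f_1^b)$. Our results therefore hold for this pair whenever it satisfies their conditions.

The function $\pi_0^b$ is the target of the refined estimator in [5] when its cutoff is fixed at $b$. For $x\le b$, the corresponding Lfdr is $\pi_0^b/f\ge\pi_0/f$. Upper confidence limits thus remain valid for the true Lfdr, even when it is not identified.

### 5.2 Intervals without critical values

When some $\sigma_j$ is positive, the limit in Theorem 1 is continuous and symmetric. The convex hull method of [15] then applies. Split the sample into a fixed number $B$ of equal parts, and report the range of the $B$ estimates. The estimates are independent, and each exceeds the truth with probability tending to $1/2$. The coverage therefore tends to exactly $1-2^{1-B}$.

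## 6 Summary and discussions

We have obtained limit laws and likelihood ratio confidence sets for covariate-adjusted local false discovery rates under shape constraints. A list of discoveries can thus be accompanied by a confidence set for the posterior null probability of each entry.

The results have limitations. They are asymptotic for a fixed model with independent observations and a common alternative density. They concern global maximizers, and we do not show that the EM algorithm finds one. The sets for the Lfdr may be conservative, and we have not determined the smallest $c$ in (1) or studied finite-sample coverage. Sparse signals and dependent $p$-values would need further arguments.

## Appendix: Proofs

Write $P$ for the law of $Z_i$ and $\mathbb P_m$ for the empirical measure. Unmarked norms and integrals refer to Lebesgue measure, $|E|$ is the length of an interval $E$, and $C$ is a constant that may change. A hat or tilde indicates the parameter at which a function is evaluated. Our normalization makes $\tilde\psi_1,\dots,\tilde\psi_d$ uniformly bounded on $\Theta$. We use the identities
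$$\tilde\rho_0\tilde f=\tilde a,\qquad \int\tilde\rho_j\tilde f\,dx=0\quad(j\ge1), \tag{A.1}$$
and three published results.

**(P1)** [24, Theorem 2.7.5] For every probability measure $Q$, the monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/u$ at radius $u$.

**(P2)** [24, Lemma 3.4.2] Suppose a uniformly bounded class has $L_2(P)$ norms below $\delta$ and bracketing entropy $H(u)$. Put $\mathcal J=\int_0^\delta\sqrt{1+H(u)}\,du$. Then
$$E\sup_g\sqrt m\,|(\mathbb P_m-P)g|\le C\mathcal J\{1+\mathcal J/(\delta^2\sqrt m)\}.$$

**(P3)** [26, a special case of Theorem 1] There are constants $c_1,c_2,c_3>0$ with the following property. Suppose a class of densities has Hellinger bracketing entropy at most $K/u$, and put $\delta=c_1(K/m)^{1/3}$. With probability at least $1-4e^{-c_2m\delta^2}$, every member at Hellinger distance at least $\delta$ from the truth has log likelihood ratio below $-c_3m\delta^2$.

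### A.1 The rate of convergence

**Lemma 1.** *With probability tending to one, every $\tilde\psi\in\Theta$ with $\tilde f_1$ constant on $(0,\min_iX_i]$ and $\ell_m(\tilde\psi)\ge\ell_m(\psi)-m^{1/4}$ satisfies*
$$\sum_{j\ge1}\|\tilde\psi_j-\psi_j\|_2^2+\int\frac{(\tilde f_1-f_1)^2}{1+f_1+\tilde f_1}\le Cm^{-2/3}. \tag{A.2}$$

*Proof.* Let $h$ be the Hellinger distance between $q\tilde f$ and $qf$, so that $\int(\tilde f-f)^2/(\tilde f+f)\le Ch^2$. We have
$$\tilde f-f=(\tilde a-a)(\tilde f_1-1)+a(\tilde f_1-f_1). \tag{A.3}$$
For $x>b$ this equals $a-\tilde a$, so $\|\tilde a-a\|_2\le Ch$. The functions $\tilde\psi_j-\psi_j$, $j\ge1$, are orthogonal on the cube, so each has norm at most $Ch$. Solving (A.3) for $\tilde f_1-f_1$ now bounds the left side of (A.2) by $Ch^2$. Cauchy–Schwarz also gives $\|\tilde f_1-f_1\|_1\le Ch$.

By Hölder's inequality, $\int_0^xf_1\le Cx^p$ for some $p>0$. With $n=\lceil(2/p)\log_2m\rceil$, we have $\min_iX_i>2^{-n}$ with probability tending to one.

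Consider the $\tilde f_1$ that are constant on $E_n=(0,2^{-n}]$ and satisfy $\|\tilde f_1-f_1\|_1\le\eta$. Put $E_k=(2^{-k-1},2^{-k}]$ for $0\le k<n$. Monotonicity gives
$$|E_k|\sup_{E_k}\tilde f_1\le\omega_k^2:=C2^{-kp}+\eta .$$
Use (P1) to bracket $\tilde f_1^{1/2}$ on $E_k$ at radius $u\,\omega_k^{1/3}(\sum_l\omega_l^{2/3})^{-1/2}$. The combined brackets have radius $u$, and their entropy is at most
$$\frac Cu\Big(\sum_k\omega_k^{2/3}\Big)^{3/2}\le\frac Ku,\qquad K=C(1+n\eta^{1/3})^{3/2}.$$

The functions $\tilde a$ have bracketing entropy at most $C/u$. Brackets $[a_L,a_U]$ for $\tilde a$ and $[g_L,g_U]$ for $\tilde f_1$ give a bracket for $\tilde f^{1/2}$ of width at most
$$C(a_U-a_L)(1+\sqrt{g_L})+\sqrt{g_U}-\sqrt{g_L}.$$
Hence the densities $q\tilde f$ have Hellinger bracketing entropy at most $CK/u$.

Apply (P3) with $\eta=2$. This gives $h\le Cm^{-1/3}\sqrt{\log m}$, and so $\|\tilde f_1-f_1\|_1\le m^{-1/4}$. A second application, with $\eta=m^{-1/4}$, gives $h\le Cm^{-1/3}$. ∎

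### A.2 Reduction to a deterministic problem

For an interval $E\subset\mathbb R$, define
$$\nu_j(\tilde\psi,E)=m^{2/3}(\mathbb P_m-P)\big[\tilde\rho_j\mathbf 1\{m^{1/3}(z_j-z_j^*)\in E\}\big].$$
Here $\tilde\psi$ may be any tuple of nonincreasing functions with $\tilde\psi_0\ge0$ and with the other components bounded by a fixed large constant. Each $\tilde\rho_j$, and also the corresponding Lfdr, is a bounded Lipschitz function of the bounded monotone functions $\tilde\psi_0/(1+\tilde\psi_0),\tilde\psi_1,\dots,\tilde\psi_d$.

The window $\{m^{1/3}|z_j-z_j^*|\le r\}$ has probability at most $Crm^{-1/3}$. Apply (P1) to the conditional law on this window. The functions defining $\nu_j$ for $E\subset[-r,r]$, and their differences, then have bracketing entropy at most $C(rm^{-1/3})^{1/2}/u$. By (P2), any subclass with norms below $\eta(rm^{-1/3})^{1/2}$, where $\eta$ is bounded, satisfies
$$E\sup_g m^{2/3}|(\mathbb P_m-P)g|\le C\big(\sqrt{\eta r}+\eta^{-1}m^{-1/3}\big). \tag{A.4}$$
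Summing over dyadic $r$ shows that the supremum in (E1) below is $O_p(1)$.

For $j\in J$, the processes $\nu_j(\psi,\cdot)$ converge jointly to the increments of $\sqrt{I_j}\,W_j$, where the $W_j$ are independent two-sided Brownian motions. Indeed, the summands are $O(m^{-1/3})$, the covariance for intervals $E,E'$ tends to $I_j|E\cap E'|$, and covariances between different $j$ are $O(m^{-1/3})$. Tightness follows from (A.4). The same bound shows that replacing $\psi$ by any $\tilde\psi$ allowed in (E2) below changes $\nu_j$ by $o_p(1)$, uniformly.

Every subsequence therefore has a further subsequence with a Skorokhod representation on which, almost surely, the conclusion of Lemma 1 holds eventually and the following statements are true.

**(E1)** For every $j$, $\ \sup_{r\ge1}\ r^{-3/4}\sup_{\tilde\psi,\,E\subset[-r,r]}|\nu_j(\tilde\psi,E)|=O(1)$.

**(E2)** For $j\in J$ and fixed $r$, $\ \nu_j(\tilde\psi,E)=\sqrt{I_j}\int_EdW_j+o(1)$. This is uniform over $E\subset[-r,r]$ and over $\tilde\psi$ such that $\|\tilde\psi_k-\psi_k\|_1\le m^{-1/7}$ for $k\ne j$ and $|\tilde\psi_j-\psi_j(z_j^*)|\le m^{-1/7}$ on the window.

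We fix one such outcome and argue deterministically. The limits that we obtain have the same law for every subsequence, so they imply the stated convergence in distribution.

From now on, $\hat\psi$ denotes any *admissible* sequence. This is a sequence of maximizers of $\ell_m$, either over $\Theta$ or subject to a constraint $\varphi_J=\phi_m$, such that
$$\max_\Theta\ell_m-\ell_m(\hat\psi)=O(1).$$
Constrained maximizers are considered only when $\beta_j>0$ for some $j\in J$. Admissible sequences satisfy (A.2). By monotonicity, $\hat\psi_j\to\psi_j$ at every interior continuity point.

### A.3 Proof of Proposition 1

The following lemma is the source of the cancellation.

**Lemma 2.** *Let $u_m$ be step functions on $(0,1)$, let $r_m\to\infty$, and suppose $r_m(u_m-u)\to e$ weakly in $L_1$. Let $G(\xi)=\int_0^\xi g$, where $g$ and $eg$ are integrable. Suppose that $G$ vanishes at every subsequential limit of jump points of $u_m$. Suppose also that $G(1)=0$ or that $e=0$ near one. Then $\int eg=0$.*

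*Proof.* We have $g=0$ almost everywhere on $\{G=0\}$. Let $(l,r)$ be a component of $\{\xi\in(0,1):G(\xi)\ne0\}$. On each compact subinterval, $u_m$ is eventually constant. Its weak limit $u$ is then constant there, and so are $r_m(u_m-u)$ and $e$.

Thus $\int_l^reg$ equals a constant times $G(r)-G(l)$. The difference is zero unless $r=1$ and $G(1)\ne0$, and in that case the constant is zero. Sum over the components. ∎

Weakly convergent sequences in $L_1$ are uniformly integrable. This gives the following fact.

**(F)** If $e_m\to e$ weakly in $L_1$, and uniformly bounded $g_m$ converge in measure to $g$, then $g_me_m\to ge$ weakly in $L_1$.

We next choose a direction for restoring the mass of a perturbed density. If $0\in J$, fix $c_0$ strictly between $f_1(x^*)$ and $f_1(0+)$. Otherwise let $c_0=0$. Put
$$w=\min\{(\hat f_1-c_0)_+,1\},\qquad \mu=\frac{\mathbb P_m[w\hat\rho_0]}{\int w}.$$
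Then $w$ converges in $L_1$ to a function $w_\infty$ with positive integral. Adding $\epsilon w$ to $\hat f_1$ preserves monotonicity, nonnegativity and the support restriction when $|\epsilon|\le1$. If $0\in J$, then $w$ eventually vanishes near $x^*$. Define
$$S_j(E)=\mathbb P_m[\hat\rho_j\mathbf 1\{z_j\in E\}]-\mu|E|\,\mathbf 1\{j=0\}.$$
This is the derivative of $\ell_m/m$ when $\hat\psi_j$ is shifted on $E$, with the mass restored along $w$ if $j=0$.

**Lemma 3.** *For an admissible sequence, $m^{1/3}(\hat\psi_j-\psi_j)\to0$ weakly in $L_1$ for every $j$, and $\mu-\int\hat aq=o(m^{-1/3})$.*

*Proof.* It suffices to prove the claim along a further subsequence of any given subsequence.

*Step 1: weak limits.* Put $e_{j,m}=m^{1/3}(\hat\psi_j-\psi_j)$. By (A.2), we may assume that $e_{j,m}\to e_j$ weakly in $L_2$ for $j\ge1$, and that $e_{0,m}/(1+f_1+\hat f_1)^{1/2}$ converges weakly in $L_2$. The denominator converges in $L_2$. Hence $e_{0,m}\to e_0$ weakly in $L_1$, with $\int e_0^2/(1+f_1)<\infty$. Also $\int e_0=0$, and $e_0=0$ on $(b,1]$. By (A.3) and (F),
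$$m^{1/3}(\hat f-f)\to fD\ \text{ weakly in }L_1,\qquad D=\sum_{j=0}^d\rho_je_j\in L_2(P).$$

By (E1) with $r=m^{1/3}$, replacing $\mathbb P_m$ by $P$ in $S_j$ costs $o(m^{-1/3})$, uniformly over intervals. The same holds for $\mu$, because $w$ is a mixture of indicators of intervals. Now (A.1) and (F) give
$$m^{1/3}\Big(\mu-\int\hat aq\Big)\to\kappa:=-\frac{P[w_\infty\rho_0D]}{\int w_\infty}.$$
Similarly, for initial intervals $A_m$ whose right endpoints tend to $\xi$,
$$-m^{1/3}S_j(A_m)\to G_j(\xi):=P[\rho_jD\,\mathbf 1\{z_j\le\xi\}]+\kappa\xi\,\mathbf 1\{j=0\}. \tag{A.5}$$
In particular, $S_j(E)=o(m^{-1/3})$ whenever $|E|\to0$.

*Step 2: the likelihood equations.* Let $A=\{\hat\psi_j>u\}$ be an upper level set, with $u\ge0$ if $j=0$. Since $\hat\psi_j$ is a step function, a small shift of either sign on $A$ preserves monotonicity. So does a small shift on a *block*, meaning a maximal interval of constancy.

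The shift on $A$ may violate one of the two bounds on $\hat\pi_0$ or the constraint on $\varphi_J$. Each can be restored by shifting a block whose length tends to zero.

- Suppose the bound at the corner $(0,\dots,0)$ is active. By (C1), some $\hat\psi_k(0)$ with $k\ge1$ exceeds $\psi_k(0)$ by a fixed amount. By (A.2), the first block of $\hat\psi_k$ has vanishing length.
- At the opposite corner, use the last block of some component in the same way.
- For the constraint on $\varphi_J$, take $k\in J$ with $\beta_k>0$. By consistency, the block of $\hat\psi_k$ containing $z_k^*$ has vanishing length.

For large $m$, each correction leaves the other two constraints unchanged. Its size is at most a bounded multiple of the original shift. We obtain a smooth feasible curve with $\hat\psi$ in its interior, so the derivative of $\ell_m$ along the curve is zero. The corrections contribute $o(m^{-1/3})$ to the derivative of $\ell_m/m$. Hence $S_j(A)=o(m^{-1/3})$.

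*Step 3: conclusion.* By (A.5), $G_j$ vanishes at all limits of jump points of $\hat\psi_j$. For $j\ge1$, taking $A=[0,1]$ also gives $G_j(1)=0$. Lemma 2 therefore applies to every $j$, with integrability following from Cauchy–Schwarz in $L_2(P)$. It gives
$$0=\sum_{j=0}^d\int e_j\,dG_j=PD^2+\kappa\int e_0=PD^2 .$$
On $\{x>b\}$, the equation $D=0$ says that $\sum_{j\ge1}e_j(t_j)=0$. Our normalization then gives $e_1=\dots=e_d=0$. It follows that $e_0=0$ and $\kappa=0$. ∎

For the unconstrained maximizer, we may take $c_0=0$ in this argument, and (C3) is then not used. Lemmas 1 and 3 prove Proposition 1.

### A.4 Local analysis

Fix $j\in J$ and use the local coordinate $s=m^{1/3}(z_j-z_j^*)$. Represent a function $\tilde\psi_j$ by
$$v(s)=m^{1/3}\{\tilde\psi_j(z_j)-\psi_j(z_j^*)\}.$$
Write $\hat v=\hat v_j$ for the estimator and $v^\circ$ for the truth. Then $v^\circ(s)=-\beta_js+o(|s|)$ for $s=o(m^{1/3})$.

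On bounded sets of $s$, we eventually have $|\hat\psi_j-\psi_j(z_j^*)|\le m^{-1/7}$. Otherwise, monotonicity and (C3) would force an $L_1$ error of order at least $m^{-2/7}$, contrary to (A.2). Thus (E2) applies to $\hat\psi$.

For a local interval $E$, let $N(v,E)$ be $m^{2/3}S_j$ of the corresponding interval, with $\hat\psi_j$ replaced in the score by the function represented by $v$. The value of $\mu$ is held fixed.

**Lemma 4.** *If $v$ is nonincreasing and $\sup_{s\in E}(|s|+|v(s)|)=o(m^{1/3})$, then*
$$N(v,E)=\nu_j-\int_E\{I_j+o(1)\}(v-v^\circ)\,ds+o(|E|), \tag{A.6}$$
*where $\nu_j$ is evaluated at the modified parameter and at $E$. For $j\ge1$, this remains true after a feasible change of size $O(m^{-2/3})$ in $L_1$ to the other components.*

*Proof.* Let $\rho^u$ and $f^u$ denote $\hat\rho_j$ and $\hat f$ with the $j$th component set to $u$. By (A.1) and Lemma 3, $N-\nu_j$ equals $o(|E|)$ plus the integral over $s\in E$ of
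$$m^{1/3}\int\rho^u(f-f^u)\,q\,dz_{-j},\qquad u=\psi_j(z_j^*)+m^{-1/3}v(s).$$
Take any sequence of points $s\in E$. Then $\rho^uq$ converges boundedly in measure to $\rho_jq$ at $z_j^*$. Split
$$f-f^u=\{f^{\psi_j(z_j)}-f^u\}+\{f-f^{\psi_j(z_j)}\}.$$

By the mean value theorem, the first term is $\psi_j(z_j)-u$ times a function that converges in $L_1(dz_{-j})$ to $\rho_jf$ at $z_j^*$. It contributes $-\{I_j+o(1)\}(v-v^\circ)$.

The second term involves only errors in the other components. After multiplication by $m^{1/3}$, it tends weakly to zero in $L_1(dz_{-j})$, by (A.3), Lemma 3 and (F). It therefore contributes $o(1)$.

Since the sequence of points was arbitrary, the errors are uniform on $E$. The changes allowed in the last sentence of the lemma preserve the weak convergence. ∎

When $\beta_j>0$, define
$$M(y,s)=\sqrt{I_j}\,W_j(s)-I_j(ys+\beta_js^2/2),\qquad M^\pm(y)=\max_{\pm s\ge0}M(y,s).$$
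Let $Y_j$ be the zero of $M^--M^+$, and put $\Lambda_j(y)=2\int_{Y_j}^y(M^--M^+)$. Rescaling $s$ by $\{4/(\beta_j^2I_j)\}^{1/3}$ gives
$$Y_j=\bar\sigma_j\mathbb Z_j,\qquad \Lambda_j(\bar\sigma_jy)=\mathbb L_j(y),\qquad \bar\sigma_j=(4\beta_j/I_j)^{1/3}. \tag{A.7}$$
For a constant function $y$, (A.6) and (E2) give, uniformly on bounded sets,
$$N(y,(s,s'])=M(y,s')-M(y,s)+o(1). \tag{A.8}$$

**Lemma 5.** *Let $\beta_j>0$ and $y_m\to y\in\mathbb R$. The right endpoints $\tau_m$ of $A_m=\{\hat v>y_m\}$ are bounded. Each limit point maximizes $M(y,\cdot)$ over $[0,\infty)$ if $0\in A_m$ along the subsequence, and over $(-\infty,0]$ if $0\notin A_m$. For the unconstrained maximizer, it maximizes $M(y,\cdot)$ over $\mathbb R$.*

*Proof.* Consistency gives $\tau_m=o(m^{1/3})$. Let $A'$ be an initial interval with a fixed local endpoint $s$. Moving $\hat\psi_j$ slightly in the direction $\mathbf 1_{A'}-\mathbf 1_{A_m}$ is feasible in $\Theta$, after restoring the mass if $j=0$. The move preserves $\varphi_J$ if both sets contain $0$ or neither does. For each permitted move,
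$$N(\hat v,A'\setminus A_m)-N(\hat v,A_m\setminus A')\le0 .$$
Apply (A.6), using $\hat v\le y_m$ outside $A_m$ and $\hat v>y_m$ inside it.

With $s=0$, (E1) gives $\tau_m^2\le C(1+|\tau_m|)$, so $\tau_m$ is bounded. For any other permitted $s$, (E2) then gives $M(y,s)\le M(y,\tau_m)+o(1)$. ∎

We next make finite changes to $\hat v$ and compute the change in $\ell_m$ by integrating the score. If $j=0$ and the mass changes by $\Delta=O(m^{-2/3})$, we restore it by adding $-\Delta w/\int w$. The support of $w$ is disjoint from the local change, so this adds
$$-m\mu\Delta+O(m\Delta^2)=-m\mu\Delta+o(1)$$
to $\ell_m$. The term involving $\mu$ in $N$ accounts for this correction.

**Lemma 6.** *For an admissible sequence, $\hat v(0)=O(1)$. If $\beta_j=0$, then $\hat v(0)\to0$.*

*Proof.* Fix $r\ge1$ and $y>0$ with $y\ge4\beta_jr$. Suppose that $\hat v(0)>2y$ along a subsequence. By Lemma 3, the endpoint of $\{\hat v>y\}$ is $o(m^{1/3})$. By Lemma 5 it is bounded if $j=0$.

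On $\{s>-r\}$, subtract $\min\{(\hat v-y)_+,y\}$ from $\hat v$. This preserves monotonicity and gives a point of $\Theta$. The change in $\ell_m$ is
$$-\int_0^yN(\hat v-\epsilon,E_\epsilon)\,d\epsilon+o(1),\qquad E_\epsilon=\{s>-r:\hat v(s)>y+\epsilon\}.$$
Each $E_\epsilon$ contains $(-r,0]$, and $\hat v-\epsilon-v^\circ\ge3y/4-o(1)$ on $E_\epsilon$. By (A.6) and (E1), the change is at least
$$y\inf_{L\ge r}\{I_jyL/2-CL^{3/4}\}+o(1).$$

This can be made arbitrarily large by taking $r=1$ and $y$ large. If $\beta_j=0$, it can be made arbitrarily large for any $y>0$ by taking $r$ large. Either choice contradicts admissibility. Negative values of $\hat v(0)$ are treated symmetrically. ∎

**Lemma 7.** *Let $J_+=\{j\in J:\beta_j>0\}$. Suppose that $\hat v_j(0)\to\hat y_j$ and $y'_{j,m}\to y'_j$ for $j\in J_+$, with finite limits. There is $\psi'\in\Theta$, differing from $\hat\psi$ only in the components in $J_+$, such that $v'_j(0)=y'_{j,m}$ and*
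$$2\{\ell_m(\psi')-\ell_m(\hat\psi)\}\to\sum_{j\in J_+}\{\Lambda_j(\hat y_j)-\Lambda_j(y'_j)\}.$$

*Proof.* Change one component at a time, starting with $j=0$ if it is present. Each change will be $O(m^{-2/3})$ in $L_1$, so (A.8) remains valid for the later ones. We drop the subscript $j$.

Write $A_y=\{\hat v>y\}$, and let $U^\pm(y)$ be the largest maximizer of $M(y,\cdot)$ on the corresponding half-line. On either half-line, every maximizer at a lower level is at least as large as every maximizer at a higher level.

Suppose first that $y'_m\le\hat v(0)$. For $y'_m\le y<\hat v(0)$, replace $A_y$ by
$$A'_y=\{s\le U^-(y)\}\cup\{\hat v>\hat v(0)\},$$
and keep the other level sets. The new sets are nested. They define a nonincreasing function $v'$ with $v'(0)=y'_m$. By Fubini's theorem, the change in $\ell_m$ is
$$-\int_{y'_m}^{\hat v(0)}N(y,A_y\setminus A'_y)\,dy+o(1).$$

By Lemma 5 and monotonicity, all endpoints involved are uniformly bounded. Fix $y\in(y',\hat y)$. Lemma 5 at the level $\hat v(0)$, together with the ordering of maximizers, shows that the endpoint of $A'_y$ tends to $U^-(y)$. Every limit of the endpoint of $A_y$ attains $M^+(y)$. By (A.8) and bounded convergence, the change tends to
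$$\int_{y'}^{\hat y}\{M^-(y)-M^+(y)\}\,dy=\tfrac12\{\Lambda(\hat y)-\Lambda(y')\}.$$

If $y'_m>\hat v(0)$, use $A'_y=\{s\le U^+(y)\}\cap\{\hat v\ge\hat v(0)\}$ for $\hat v(0)\le y<y'_m$. The second set equals $\{\hat v>y_m\}$ for some $y_m\to\hat y$, because $\hat v$ is a step function. The same argument therefore gives the same limit. ∎

### A.5 Proofs of the remaining results

**Proof of Theorem 1.** Let $\hat\psi$ be unconstrained, and take $j\in J_+$. If $y<Y_j$, every maximizer of $M(y,\cdot)$ is positive. Lemma 5 then gives $\hat v_j(0)>y$ eventually. Likewise, $\hat v_j(0)\le y$ eventually if $y>Y_j$. Hence $\hat v_j(0)\to Y_j$.

For $j\in J\setminus J_+$, Lemma 6 gives $\hat v_j(0)\to0$. The theorem follows from (A.7) and a first-order expansion of $\log\hat f_1(x^*)$. ∎

**Proof of Theorem 2.** Put $b_0=1/f_1(x^*)$ if $0\in J$, and $b_j=1$ for $j\ge1$. Since $\mathbb L_j$ has minimum zero, (A.7) gives
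$$\mathbb D_\sigma=\min\Big\{\sum_{j\in J_+}\Lambda_j(y_j):\ \sum_{j\in J_+}b_jy_j=0\Big\}.$$
The minimum is attained, say at $y'$, because each $\Lambda_j$ is continuous and coercive.

Start from the unconstrained maximizer. Its local values tend to $Y_j$ on $J_+$ and to zero on $J\setminus J_+$. We can therefore choose $y'_{j,m}\to y'_j$ so that the point in Lemma 7 satisfies $\varphi_J(\psi')=\varphi_J(\psi)$ exactly. Since $\Lambda_j(Y_j)=0$,
$$\limsup\mathrm{LR}_J\{\varphi_J(\psi)\}\le\mathbb D_\sigma .$$

In particular, the maximizer under the true constraint is admissible. By Lemma 6, every subsequence has a further subsequence on which its local values converge. The limits $\hat y_j$ satisfy $\sum_{J_+}b_j\hat y_j=0$. Apply Lemma 7 to this maximizer with targets $Y_j$. Along that subsequence,
$$\liminf\mathrm{LR}_J\{\varphi_J(\psi)\}\ge\sum_{j\in J_+}\Lambda_j(\hat y_j)\ge\mathbb D_\sigma .$$
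This proves the convergence.

Finally, for any sequence $\phi_m\in\mathcal C_J$, the corresponding constrained maximizers are admissible. Lemma 6 gives $\phi_m-\varphi_J(\psi)=O(m^{-1/3})$, which proves the second assertion. ∎

**Proof of Proposition 2.** Put $K=\max_s\{\mathbb W(s)-s^2/2\}$, which has finite mean. Since $\mathbb M^\pm(y)\ge0$, the corresponding maximizers satisfy $|U^\pm(y)|\le\sqrt{2K}+4|y|$. We have $\mathbb L''=8(U^+-U^-)$ almost everywhere, and $\mathbb L$ and $\mathbb L'$ vanish at $\mathbb Z$. Hence
$$\mathbb L(\mathbb Z+u)\le8u^2\big(\sqrt{2K}+4|\mathbb Z|+4|u|\big).$$

Normalize $\sigma$ so that $\sum\sigma_j^2=1$, and put $V=\sum\sigma_j\mathbb Z_j$. The point $y_j=\mathbb Z_j-\sigma_jV$ is feasible, so
$$\mathbb D_\sigma\le8V^2\sum_j\sigma_j^2\big(\sqrt{2K_j}+4|\mathbb Z_j|+4|V|\big).$$
Here $EV^2=E\mathbb Z^2<\infty$, and the mean of the sum is bounded by a universal constant. Markov's inequality gives tightness, uniformly in $\sigma$ and $|J|$. ∎

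**Proof of Theorem 3.** Let $\Omega=\{z:\mathrm{Lfdr}(z)\le\lambda\}$. By the Lipschitz representation in Section A.2 and by (P1), the functions $|\widetilde{\mathrm{Lfdr}}-\mathrm{Lfdr}|$ form a Glivenko–Cantelli class. Lemma 1 therefore gives
$$\mathbb P_m|\widehat{\mathrm{Lfdr}}-\mathrm{Lfdr}|\to^p0 .$$
Since $f_1$ is strictly decreasing where it is positive, $P(\mathrm{Lfdr}=\lambda)=0$. Thus $\mathcal R$ differs from $\{i:Z_i\in\Omega\}$ in $o_p(m)$ indices. By boundedness and exchangeability, the expectation in the theorem equals
$$\frac1{P(\Omega)}\int_\Omega P\{\mathrm{Lfdr}(z)\notin\mathcal C_1\mid Z_1=z\}\,dP(z)+o(1). \tag{A.9}$$

Monotone functions are differentiable almost everywhere, so (C3) holds at almost every $z\in\Omega$. At such a point, Theorem 2 remains true when one observation is fixed at $z$. Indeed, this changes each $\nu_j$ by $O(m^{-1/3})$. In Lemma 1, the fixed observation adds at most $\log\{(1+1/x)/\varepsilon\}$ to the log likelihood ratio, which is absorbed by (P3). The rest of the proof is deterministic.

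By (1) and the portmanteau theorem, the integrand in (A.9) has upper limit at most $\gamma$ almost everywhere. The reverse Fatou lemma completes the proof. ∎
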